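\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\coNP}{\ensuremath{\mathrm{coNP}}}
\newcommand{\DP}{\ensuremath{\mathrm{DP}}}
\newcommand{\ThetaP}{\ensuremath{\Theta_2^{\mathrm{P}}}}
\newcommand{\DeltaP}{\ensuremath{\Delta_2^{\mathrm{P}}}}
\newcommand{\FPNP}{\ensuremath{\mathrm{FP}^{\mathrm{NP}}}}
\newcommand{\CE}{\textup{PCOG-$\Pi$-CE}}
\newcommand{\CV}{\textup{PCOG-$\Pi$-CV}}
\newcommand{\Exact}{\textup{\textsc{Exact}-$\Pi$}}
\newcommand{\cmax}{\ensuremath{c_{\max}}}
\DeclareMathOperator{\opt}{opt}
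\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\syn}{syn}

\title{Classifying Core Stability in Sum-Closed\\ Partitioned Optimization Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partitioned combinatorial optimization game, agents share out the elements of an instance, and a coalition is worth the optimum on its elements. Chen, Hatschka, and Simola determined the complexity of core existence and core verification for four optimization problems. We give a classification that covers every problem closed under disjoint sums of instances. Either the core is never empty, or it is non-empty only for additive games, or core existence is \coNP-hard even for agents of constant size.

In the third case we determine the exact complexity for every \NP\ optimization problem that is also closed under restriction, is easy on single elements, and has polynomially bounded or scalable values. In particular, core existence is \coNP-complete if the problem is polynomial-time solvable, \ThetaP-complete if it is \NP-hard with polynomially bounded values, and \DeltaP-complete if it is scalable and its optimum is \FPNP-hard under metric reductions. Core verification has a parallel classification governed by convexity. Applications include flow, cut, facility location, Steiner tree, and coloring games.
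\end{abstract}

\section{Introduction}

An optimization problem $\Pi$ becomes a cooperative game once the elements of an instance, such as its edges, vertices, or customers, are given owners. Classically each agent holds one element~\cite{DIN99}. In applications such as international kidney exchange~\cite{Benedek23}, the agents are organizations that hold many. Chen, Hatschka, and Simola~\cite{CHS25} call the resulting games \emph{partitioned combinatorial optimization games} (PCOGs). They ask how hard it is to verify that an allocation is in the core (CV) and to decide whether the core is non-empty (CE).

Their four case studies show three kinds of behavior for CE. Spanning tree games always have a non-empty core. For matching the problem is \coNP-complete. For vertex cover and dominating set it is \ThetaP-complete. They conclude that partitioning affects \NP-hard problems more than polynomial-time solvable ones, and suggest flows, cuts, and facility location as the next cases to study.

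This raises a general question: \emph{how does the complexity of core stability depend on $\Pi$?} Without partitioning, the difficulty of $\Pi$ is a poor guide. For example, CE is then in \PP\ for vertex cover~\cite{DIN99} but \NP-complete for dominating set~\cite{CHS25}. We show that with partitioning there is a uniform answer.

\paragraph{Main Contributions.}
We assume throughout that $\Pi$ is \emph{sum-closed}: instances can be placed side by side so that their values add. For most graph problems this is the disjoint union. A \emph{link} is an instance that can be split into two parts that do strictly better together than apart. If $\Pi$ has no link, only its additive games have a non-empty core (Observation~\ref{obs:easy}). So suppose that $\Pi$ has a link.
\begin{itemize}
\item \textbf{CE is trivial or hard.} If even one instance of $\Pi$ has an empty core, then CE is \coNP-hard. This holds for agents of constant size, on sums of copies of two fixed instances, and with a linear gap in the subsidy needed for stability (Theorem~\ref{thm:hard}). Otherwise no partitioned game of $\Pi$ has an empty core.

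\item \textbf{The exact complexity of CE.} Let $\Pi$ also be an \NP\ optimization problem that is closed under restriction, easy on single elements, and polynomially bounded or scalable (Definition~\ref{def:opt}). In the hard case, CE is complete for the languages decided by one round of queries for optima of $\Pi$ followed by one \coNP\ test (Theorem~\ref{thm:exact}). It is therefore \coNP-complete for \emph{every} such polynomial-time solvable problem, and \ThetaP-complete for \emph{every} such \NP-hard problem with polynomially bounded values (Corollary~\ref{cor:levels}).

\item \textbf{CV.} If all instances are convex, CV is solvable in polynomial time with a value oracle. One non-convex instance makes it \coNP-hard. For problems as in Definition~\ref{def:opt} it is then \coNP-complete if $\Pi$ is polynomial-time solvable, and \DP-complete if testing the exact optimum is \NP-hard (Theorem~\ref{thm:cv}).

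\item \textbf{Parameters.} In the setting of Theorem~\ref{thm:exact}, CE is fixed-parameter tractable in the number of agents if and only if $\Pi$ is polynomial-time solvable. For the matching, vertex cover, and dominating set games, CE stays \coNP-hard when both the agents and the connected components have constant size.
\end{itemize}
For problems satisfying these assumptions, a hardness proof for core stability thus reduces to exhibiting two small examples. Table~\ref{tab} lists applications.

The main tool is an \emph{adjustable link}, which can be built from any link and any non-convex instance. It has many internal agents. For the core, however, it acts exactly like a two-agent game whose gain from cooperation \emph{decreases} with the maximum cut of a given graph. Restrictions of an instance $I$ give another two-agent game, whose gain \emph{increases} with the optimum of $I$. Finally, any game with an empty core becomes stable once its agents are linked strongly enough, so it can compare these two quantities.

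\begin{table}[t]
\centering\small
\caption{Consequences of the classification (Corollary~\ref{cor:table}). Entries with a reference were known from problem-specific arguments. ``Always'' means that the core is never empty. All hardness results except \DeltaP-hardness hold for agents of constant size.}
\label{tab}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Problem $\Pi$ & \CV & \CE\\
\midrule
Vertex cover, dominating set & \DP-complete \cite{CHS25} & \ThetaP-complete \cite{CHS25}\\
Coloring & \DP-complete & \ThetaP-complete\\
Facility location, Steiner tree, multicut & & \\
\quad unary weights & \DP-complete & \ThetaP-complete\\
\quad binary weights & \DP-complete & \DeltaP-complete\\
Matching & \coNP-complete \cite{Benedek23} & \coNP-complete \cite{Benedek23,CHS25}\\
Maximum flow with public arcs & \coNP-complete \cite{Fang02} & \coNP-complete\\
Maximum flow & \coNP-complete \cite{Fang02} & always \cite{KZ82}\\
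Spanning tree & \coNP-complete \cite{Faigle97} & always \cite{Bird76}\\
Rooted minimum cut & \PP & always\\
Minimum $s$--$t$ cut & \PP & \PP\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
For unpartitioned packing and covering games, Deng, Ibaraki, and Nagamochi~\cite{DIN99} characterize core non-emptiness by the absence of an integrality gap. Similar characterizations hold for facility location~\cite{GS04} and for classes of nonlinear games~\cite{Du26}. Theorem~\ref{thm:hard} shows that in its setting no criterion verifiable in \NP\ survives partitioning, unless $\NP=\coNP$.

Hardness was previously established for individual classes. Deng and Papadimitriou~\cite{DP94} use maximum cuts to show hardness of CE for graph games with weights of both signs. Sums of games appear in multi-issue domains~\cite{CS04} and marginal contribution nets~\cite{IS05}, where core problems are hard for suitably chosen summands. Our summands are arbitrary fixed instances of $\Pi$. The closest results are those of Benedek et al.~\cite{Benedek23} on partitioned matching and of Chen et al.~\cite{CHS25}. We recover their complexity classes, but not their explicit small bounds on the size or number of agents.

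Our upper bound for CE combines the infeasibility certificates of Malizia, Palopoli, and Scarcello~\cite{MPS07} with the idea in~\cite{CHS25} of first computing the value of the grand coalition. Symmetrizing a non-submodular function to obtain cuts is standard for valued constraints~\cite{CCJK06}. The extra difficulty for games is that auxiliary variables are agents whose payoffs can be chosen freely. We also use the expander replacement of Papadimitriou and Yannakakis~\cite{PY91}, and the idea of proving \ThetaP-hardness by comparing two optima~\cite{SV00}.

\paragraph{Paper Outline.}
Section~\ref{sec:prelim} gives the definitions and the easy cases. Section~\ref{sec:gadgets} builds the gadgets. Section~\ref{sec:cv} treats verification, Section~\ref{sec:ce} existence, and Section~\ref{sec:apps} the applications.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$ and $\alpha(S)=\sum_{i\in S}\alpha_i$. For a loopless multigraph $H$, let $\cut_H(S)$ be the number of edges leaving the vertex set $S$, and let $\mc(H)=\max_S\cut_H(S)$. We always discard isolated vertices of $H$.

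\subsection{Games and the Core}

A \emph{game} on a set $N$ of $\hat n$ agents is a function $\nu\colon2^N\to\mathbb Q$ with $\nu(\emptyset)=0$. We treat a cost game by negating its costs and allocations. A vector $\alpha\in\mathbb R^N$ \emph{covers} $\nu$ if $\alpha(S)\ge\nu(S)$ for all $S\subseteq N$. It is \emph{core-stable} if moreover $\alpha(N)=\nu(N)$. The \emph{cost of stability}~\cite{Bachrach09} is
\[
\omega(\nu)=\min\{\alpha(N)\mid \alpha\text{ covers }\nu\}-\nu(N).
\]
It is non-negative, and zero exactly when the core is non-empty.

A game is \emph{convex} if it is supermodular. Convex games have a non-empty core~\cite{Shapley71}. A game is \emph{additive} if it has the form $S\mapsto\alpha(S)$. Two games are \emph{equivalent} if their difference is additive. Passing to an equivalent game translates the core and preserves $\omega$.

In formulas, the name of an agent also denotes the $0/1$ indicator of her membership in the coalition. Every game $u$ on two agents $z,y$ is equivalent to $\syn(u)\cdot zy$, where
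\[
\syn(u)=u(\{z,y\})-u(\{z\})-u(\{y\})
\]
is its \emph{synergy}. Games on different agent sets are added by letting each summand ignore the agents outside its set.

\subsection{Families and Partitioned Games}

A \emph{family} $\Pi$ is a set of instances encoded as strings. Each instance $I$ lists a set $E(I)$ of \emph{elements} and determines a game $g_I\colon2^{E(I)}\to\mathbb Z$. We put $\opt(I)=g_I(E(I))$. A \emph{partitioned game} of $\Pi$ consists of an instance $I$ and a partition $(E_i)_{i\in N}$ of $E(I)$. Its values are $\nu(S)=g_I(\bigcup_{i\in S}E_i)$, and its \emph{agent size} is $\cmax=\max_i|E_i|$.

\medskip\noindent
\CV\\
\textbf{Input:} A partitioned game of $\Pi$ and a rational vector $\alpha$.\\
\textbf{Question:} Does $\alpha$ lie in the core?

\medskip\noindent
\CE\\
\textbf{Input:} A partitioned game of $\Pi$.\\
\textbf{Question:} Is the core non-empty?

\begin{definition}[Sum-closed family]
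A family is \emph{sum-closed} if from instances $I_1,\dots,I_d$ one can compute in polynomial time an instance $I$ and an identification $E(I)=E(I_1)\uplus\dots\uplus E(I_d)$ such that $g_I(A)=\sum_jg_{I_j}(A\cap E(I_j))$ for all $A\subseteq E(I)$.
\end{definition}

In a sum-closed family, any sum of partitioned games is a partitioned game, even if the summands share agents. An agent need not own elements in every summand.

\begin{definition}[Types of instances]
An instance $I$ is \emph{balanced} if $g_I$ has a non-empty core, and \emph{convex} if $g_I$ is convex. It is a \emph{link} if $\sigma=\opt(I)-g_I(A)-g_I(E(I)\setminus A)$ is positive for some $A\subseteq E(I)$. Its \emph{sensitivity} is the maximum of $|g_I(A\cup\{e\})-g_I(A)|$ over all $A$ and $e$.
\end{definition}

If $\Pi$ has a link, we fix one, together with $A$ and $\sigma\ge1$. To \emph{add a link between $z$ and $y$} is to add a copy of it in which $z$ owns $A$ and $y$ owns the rest. Up to equivalence, this adds $\sigma zy$ to the game.

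\begin{definition}[Optimization problem]\label{def:opt}
A sum-closed family is an \emph{optimization problem} if the following hold.
\begin{enumerate}
\item[(O1)] $g_I(A)=\max_s\val(I,A,s)$, where $s$ ranges over the bit strings of some fixed polynomial length and $\val$ is a polynomial-time computable integer function.
\item[(O2)] Given $I$ and $A\subseteq E(I)$, one can compute in polynomial time an instance $I[A]$ with elements $A$ whose game is the restriction of $g_I$. The values $g_I(\{e\})$ are computable in polynomial time.
\item[(O3)] The family is \emph{polynomially bounded}, meaning $|\val(I,A,s)|\le|I|^{O(1)}$, or it is \emph{scalable}, meaning that from $I$ and a positive integer $\lambda$ in binary one can compute in polynomial time an instance with game $\lambda g_I$.
\end{enumerate}
It is \emph{\NP-hard} if deciding $\opt(I)\ge t$ is \NP-hard. \Exact\ is the problem of deciding $\opt(I)=t$.
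\end{definition}

In (O1), a string that does not encode a feasible solution is read as a default feasible solution.

\begin{example}\label{ex:vc}
For vertex cover, the elements are the edges, and $-g_I(A)$ is the size of a smallest vertex cover of $A$. This is a polynomially bounded optimization problem of sensitivity one. A path with two edges is a link. A triangle is unbalanced: any two edges can be charged at most $1$ in total, so all three can be charged at most $3/2<2$.
\end{example}

\begin{remark}
Chen et al.~\cite{CHS25} additionally require payoffs and cost shares to be non-negative. This is automatic for non-negative profits and for monotone costs. Our completeness results also hold under their convention for optimization problems with other non-negative costs. In the upper bounds, the sign conditions are just further linear inequalities. For the lower bounds, some restriction of the link has positive cost. Giving each agent enough private copies of it, or a scaled copy, moves the whole core into the non-negative orthant, because a core-stable cost share is at least the agent's marginal cost to the grand coalition. Constantly many copies suffice when agent size and sensitivity are bounded.
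\end{remark}

\subsection{Complexity Classes}

Reductions are polynomial-time many-one unless stated otherwise. \DP\ consists of the intersections of a language in \NP\ with a language in \coNP. We have $\DeltaP=\PP^{\NP}$. The class \ThetaP\ allows logarithmically many \NP\ queries or, equivalently, polynomially many non-adaptive ones~\cite{BH91}. A \emph{metric reduction} between functions is a polynomial-time reduction that makes one query. Krentel~\cite{Krentel88} showed that every function in \FPNP\ has a metric reduction to maximizing the binary output of a given Boolean circuit.

\begin{definition}
For an optimization problem $\Pi$, a language $L$ is in $\coNP[\Pi]$ if there are a polynomial-time map $x\mapsto(I_1,\dots,I_d)$ to lists of instances and a language $B\in\coNP$ such that
\[
x\in L\iff\bigl(x,\opt(I_1),\dots,\opt(I_d)\bigr)\in B.
\]
\end{definition}

We use two facts about cuts. First, there is $\delta>0$ such that, given a multigraph $H$ with $m$ explicitly listed edges and an integer $0\le K\le m$, it is \NP-hard to distinguish $\mc(H)\ge K+\delta m$ from $\mc(H)\le K$~\cite{Hastad01}. In particular, deciding $\mc(H)\le K$ is \coNP-hard. The second fact is folklore.

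\begin{lemma}\label{lem:circuit}
From a circuit computing $F\colon\{0,1\}^n\to\{0,\dots,2^\ell-1\}$ one can compute in polynomial time an integer $C$ and a multigraph $H$, with multiplicities in binary, such that $\mc(H)=C+\max F$. Both $C$ and the number of edges are at most $2^\ell$ times a polynomial in the circuit size.
\end{lemma}

\begin{proof}
The usual reduction to \textsc{Not-All-Equal-3SAT} gives clauses over a reference variable $o$, one variable per wire, and auxiliary variables. The satisfying assignments with $o=0$, restricted to the wires, are exactly the computations of the circuit.

Create one vertex per literal. Join complementary literals by an edge and put a triangle on each clause, all with multiplicity $2^\ell$. These heavy edges contribute at most $C=2^\ell(\#\text{variables}+2\,\#\text{clauses})$ to a cut. Reading the side of $o$ as $0$, they contribute exactly $C$ if the cut is a satisfying assignment, and at most $C-2^\ell$ otherwise. For $0\le j<\ell$, join $o$ to the output wire of weight $2^j$ by $2^j$ edges. There are fewer than $2^\ell$ such edges, and a satisfying assignment cuts exactly as many of them as the output of its computation.
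\end{proof}

\subsection{Structural Observations}

Part (i) below is Corollary~1 of~\cite{CHS25}, stated for an arbitrary family.

\begin{observation}\label{obs:easy}
Let $\nu$ be a partitioned game on an instance $I$ of $\Pi$.
\begin{enumerate}
\item[(i)] If $I$ is balanced, then $\nu$ has a non-empty core.
\item[(ii)] If $I$ is convex, then core stability can be verified in polynomial time with an oracle for $\nu$.
\item[(iii)] If $I$ is not a link, then $\alpha$ is core-stable if and only if $\nu(S)=\alpha(S)$ for all $S$.
\item[(iv)] If $\Pi$ satisfies (O2) and has no link, then the core is non-empty if and only if $\nu(N)=\sum_i\nu(\{i\})$. Its only element is then $(\nu(\{i\}))_{i\in N}$.
\end{enumerate}
\end{observation}

\begin{proof}
For (i), take a core allocation of $g_I$ and pay each agent the total of her elements. For (ii), check $\alpha(N)=\nu(N)$ and minimize the submodular function $\alpha(S)-\nu(S)$~\cite{GLS88}. For (iii), a core-stable $\alpha$ satisfies
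\[
\nu(N)=\alpha(S)+\alpha(N\setminus S)\ge\nu(S)+\nu(N\setminus S)\ge\nu(N),
\]
so $\alpha(S)=\nu(S)$. The converse is clear. For (iv), no restriction of $I$ is a link, so $\nu(S)\le\sum_{i\in S}\nu(\{i\})$ for all $S$. The vector of singleton values therefore covers $\nu$, and by (iii) it is the only candidate.
\end{proof}

\section{Gadgets}\label{sec:gadgets}

In this section $\Pi$ is sum-closed and has a link. Constants may depend on the fixed instances of $\Pi$.

\subsection{The Adjustable Link}

For a game $w$ on $\{z,y\}\uplus V$ and $i,j\in\{0,1\}$, let $w^{ij}(S)$ be the value of the coalition with $z=i$ and $y=j$ whose members in $V$ form the set $S$. Let $w^*$ be the game on $\{z,y\}$ whose value at $(i,j)$ is $\max_Sw^{ij}(S)$. We only use this notation when $\max_S w^{00}(S)=0$.

\begin{lemma}\label{lem:gadget}
Suppose that $\Pi$ has a non-convex instance. There are integers $\mu,\mu_1,\mu_2$, $\rho_1>0$, and $\rho_2\ge0$ with the following property. For every multigraph $H$ with vertex set $V$ and $m$ edges, one can partition a sum of $O(m)$ copies of the link and the non-convex instance so that the result is equivalent to a game $w_H$ on $\{z,y\}\uplus V$ such that:
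\begin{enumerate}
\item[(i)] $w_H^{00}$ is maximized by $\emptyset$, and $w_H^{11}$ is maximized by $V$, with $w_H^{11}(V)=\mu m$;
\item[(ii)] $w_H^{10}$ and $w_H^{01}$ are invariant under $S\mapsto V\setminus S$;
\item[(iii)] $w_H^*(\{z\})=\mu_1m+\rho_1\mc(H)$ and $w_H^*(\{y\})=\mu_2m+\rho_2\mc(H)$.
\end{enumerate}
The partitioned game and its additive difference from $w_H$ are computable in time polynomial in $m$.
\end{lemma}

\begin{proof}
Let $g$ be the non-convex game. There are a set $A$ and distinct elements $e,f\notin A$ with
\begin{equation}\label{eq:nonconvex}
g(A\cup\{e\})+g(A\cup\{f\})>g(A)+g(A\cup\{e,f\}).
\end{equation}
Give $A$ to $z$, give $e$ to an agent $a$ and $f$ to an agent $b$, and give all remaining elements to $y$. Let $h_{ij}(a,b)$ be the resulting value when $(z,y)=(i,j)$. Add a second copy with $a$ and $b$ exchanged. Checking the four values of $(a,b)$ gives
\[
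h_{ij}(a,b)+h_{ij}(b,a)=p_{ij}+q_{ij}(a+b)+r_{ij}(a\oplus b),
\]
where $\oplus$ is exclusive or and
\begin{gather*}
p_{ij}=2h_{ij}(0,0),\qquad q_{ij}=h_{ij}(1,1)-h_{ij}(0,0),\\
r_{ij}=h_{ij}(1,0)+h_{ij}(0,1)-h_{ij}(0,0)-h_{ij}(1,1).
\end{gather*}
We have $p_{00}=0$, and $r_{10}>0$ by \eqref{eq:nonconvex}. Choose an integer $Q\ge\max(q_{10},q_{01})$ so large that
\[
d_0:=Q-q_{00}\ge|r_{00}|\qquad\text{and}\qquad d_1:=Q+q_{11}-q_{10}-q_{01}\ge|r_{11}|.
\]

For every edge $\{a,b\}$ of $H$, add
\begin{itemize}
\item $\sigma$ copies of the symmetrized game on $z,y,a,b$,
\item $Q-q_{10}$ links between $z$ and each of $a,b$, and
\item $Q-q_{01}$ links between $y$ and each of $a,b$.
\end{itemize}
To obtain $w_H$, replace each link by its equivalent product term, and subtract the additive game $\sigma Q(a+b)$ for every edge. The edge $\{a,b\}$ then contributes $\sigma$ times
\[
\begin{cases}
-d_0(a+b)+r_{00}(a\oplus b)&\text{if }(z,y)=(0,0),\\
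p_{10}+r_{10}(a\oplus b)&\text{if }(z,y)=(1,0),\\
p_{01}+r_{01}(a\oplus b)&\text{if }(z,y)=(0,1),\\
p_{11}+d_1(a+b)+r_{11}(a\oplus b)&\text{if }(z,y)=(1,1).
\end{cases}
\]
Since $a\oplus b\le\min(a+b,\,2-a-b)$, the first expression is maximized at $a=b=0$ and the last at $a=b=1$. This proves (i) with $\mu=\sigma(p_{11}+2d_1)$. Summing the other two expressions over the edges gives
\[
w_H^{10}(S)=\sigma\bigl(p_{10}m+r_{10}\cut_H(S)\bigr),\qquad
w_H^{01}(S)=\sigma\bigl(p_{01}m+r_{01}\cut_H(S)\bigr).
\]
This proves (ii). It also proves (iii) with $\mu_1=\sigma p_{10}$, $\mu_2=\sigma p_{01}$, $\rho_1=\sigma r_{10}$, and $\rho_2=\sigma\max(r_{01},0)$.
\end{proof}

With $\kappa=\mu-\mu_1-\mu_2$ and $\rho=\rho_1+\rho_2>0$, we obtain
\begin{equation}\label{eq:syn}
\syn(w_H^*)=\kappa m-\rho\mc(H).
\end{equation}

\begin{example}
For matching, a single edge is a link, and the path $a$--$z$--$b$ is non-convex. With $Q=1$, every edge $\{a,b\}$ of $H$ contributes $(z+y-1)(a+b)+z(a\oplus b)$. Hence $\syn(w_H^*)=2m-\mc(H)$.
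\end{example}

The agents in $V$ may receive arbitrary payoffs. The next lemma shows that this freedom never helps to stabilize a game.

\begin{lemma}\label{lem:elim}
Let $u$ be a game on a set $N_0\supseteq\{z,y\}$ that is disjoint from $V$. Then $\omega(u+w_H)=\omega(u+w_H^*)$. Moreover, $\alpha\in\mathbb R^{N_0}$ is core-stable for $u+w_H^*$ if and only if its extension by zeros is core-stable for $u+w_H$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gadget}(i), the two grand coalitions have the same value. By the definition of $w_H^*$, a vector $\alpha$ covers $u+w_H^*$ if and only if $(\alpha,0)$ covers $u+w_H$. This gives the second statement and $\omega(u+w_H)\le\omega(u+w_H^*)$.

Conversely, let $(\alpha,\beta)\in\mathbb R^{N_0}\times\mathbb R^V$ cover $u+w_H$. Obtain $\alpha'$ from $\alpha$ by adding $\beta(V)/2$ to each of $\alpha_z$ and $\alpha_y$. The total payoff is unchanged, so it suffices to show that $\alpha'(T)\ge(u+w_H^*)(T)$ for every $T\subseteq N_0$.

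If $T$ contains neither $z$ nor $y$, this is the constraint of the coalition $T$ in $u+w_H$. If it contains both, this is the constraint of $T\cup V$. If it contains exactly one, let $S\subseteq V$ attain the maximum that defines $w_H^*(T\cap\{z,y\})$. By Lemma~\ref{lem:gadget}(ii), so does $V\setminus S$. Averaging the constraints of $T\cup S$ and $T\cup(V\setminus S)$ gives $\alpha(T)+\beta(V)/2\ge(u+w_H^*)(T)$, as required.
\end{proof}

\subsection{Making Agents Small}

\begin{lemma}\label{lem:split}
Fix $\Lambda\ge1$. Let $\nu$ be a partitioned game whose instance has sensitivity at most $\Lambda$. By splitting agents and adding links, one can compute in polynomial time a partitioned game $\nu'$ of constant agent size, with one agent per element of the original instance, such that
\[
\omega(\nu')\ge\omega(\nu),\qquad\text{and}\qquad\omega(\nu)=0\implies\omega(\nu')=0.
\]
Moreover, from $\alpha$ one can compute in polynomial time a vector that is core-stable for $\nu'$ if and only if $\alpha$ is core-stable for $\nu$.
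\end{lemma}

\begin{proof}
Let $g$ be the game of the instance, and make every element an agent. Expanders of constant degree can be constructed in polynomial time on any number of vertices (see~\cite{Dinur07}). Repeating their edges, we get for each $i\in N$ a multigraph $R_i$ on $E_i$ of degree $O(\Lambda)$ with
\[
\cut_{R_i}(T)\ge4\Lambda\min(|T|,|E_i\setminus T|)\qquad\text{for all }T\subseteq E_i.
\]
Add a link along every edge of every $R_i$. The agent size is then constant. Since $ef=(e+f-(e\oplus f))/2$, the new game $\nu'$ is equivalent, by a known additive game, to
\[
\tilde\nu(A)=g(A)-\frac\sigma2\sum_{i\in N}\cut_{R_i}(A\cap E_i).
\]
On unions of the sets $E_i$ this agrees with $\nu$. So summing a cover of $\tilde\nu$ over each $E_i$ gives a cover of $\nu$ with the same total. Hence $\omega(\nu')\ge\omega(\nu)$.

Given $\alpha$, put $\tilde\alpha_e=\alpha_i/|E_i|$ for $e\in E_i$. By the above, if $\tilde\alpha$ is core-stable for $\tilde\nu$, then $\alpha$ is core-stable for $\nu$. Conversely, let $\alpha$ be core-stable. Then $\nu(\{i\})\le\alpha_i\le\nu(N)-\nu(N\setminus\{i\})$, so $|\tilde\alpha_e|\le\Lambda$. For a set $A$ of elements, let $\hat A$ be a union of sets $E_i$ that minimizes $d=|A\mathbin{\triangle}\hat A|$. Then
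\[
g(A)-\tilde\alpha(A)\le g(\hat A)-\tilde\alpha(\hat A)+2\Lambda d\le2\Lambda d\le\frac\sigma2\sum_{i\in N}\cut_{R_i}(A\cap E_i).
\]
So $\tilde\alpha$ is core-stable for $\tilde\nu$. Translating it by the known additive game finishes the proof.
\end{proof}

\section{Core Verification}\label{sec:cv}

Observation~\ref{obs:easy} covers the families that are entirely convex or have no link. The next theorem covers all other sum-closed families.

\begin{theorem}\label{thm:cv}
Let $\Pi$ be sum-closed, with a link and a non-convex instance.
\begin{enumerate}
\item[(i)] \CV\ is \coNP-hard, even for constant \cmax\ and on sums of copies of these two instances.
\item[(ii)] If $\Pi$ is an optimization problem, then \CV\ is complete for the languages $L_1\cap L_2$ such that $L_1$ reduces to \Exact\ and $L_2\in\coNP$. In particular, it is \coNP-complete if $\opt$ is polynomial-time computable, and \DP-complete if \Exact\ is \NP-hard.
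\item[(iii)] The \DP-hardness in (ii) holds for constant \cmax\ if \Exact\ is \NP-hard on instances of bounded sensitivity.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Membership in (ii).} The equation $\alpha(N)=\nu(N)$ is an instance of \Exact. By (O1), the statement that $\alpha$ covers $\nu$ is in \coNP. Since \Exact\ is in \DP, so is \CV.

\smallskip\noindent
\textbf{Hardness in (i).} Let $H$ have $m$ edges and let $0\le K\le m$. Take $w_H$ and add $n_0\ge1$ links between $z$ and $y$. Up to a known additive game, this gives $u+w_H$ with $u=\sigma n_0zy$. Put
\[
\alpha_z=\mu_1m+\rho_1K,\qquad\alpha_y=\mu m+\sigma n_0-\alpha_z,
\]
where $n_0=O(m+1)$ is chosen so that $\alpha_y\ge(\mu_2+\rho_2)m$. In the two-agent game $u+w_H^*$, this vector distributes the value of the grand coalition and satisfies the constraint of $y$. It satisfies the constraint of $z$ if and only if $\mc(H)\le K$. By Lemma~\ref{lem:elim}, its extension by zeros is core-stable for $u+w_H$ if and only if $\mc(H)\le K$. Translate this vector by the known additive game. A sum of copies of two fixed instances has bounded sensitivity, so Lemma~\ref{lem:split} makes the agent size constant.

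\smallskip\noindent
\textbf{Hardness in (ii) and (iii).} Reduce $L_1$ to a question ``$\opt(I)=t$?'' and $L_2$ to a question ``$\mc(H)\le K$?''. In the construction above, before splitting, add a new agent who owns all of $I$, and pay her $t$. The total payoff is correct if and only if $\opt(I)=t$. In that case the new agent is paid exactly what she adds to any coalition. So the vector is core-stable if and only if both answers are yes. If $I$ has bounded sensitivity, Lemma~\ref{lem:split} applies again.
\end{proof}

\section{Core Existence}\label{sec:ce}

In this section $\Pi$ is sum-closed and has a link and an unbalanced instance. Observation~\ref{obs:easy} covers all other families. Fix the unbalanced instance, let $[k]$ be its set of elements, and let $g$ be its game. Then $k\ge2$, and $g$ is not convex, so we can use it in Lemma~\ref{lem:gadget}.

Let $P$ be the game on $[k]$ in which $P(S)$ is the number of pairs $\{1,i\}$, $2\le i\le k$, contained in $S$. We first show that adding multiples of $P$ stabilizes $g$ at a sharp threshold.

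\begin{lemma}\label{lem:threshold}
There are rationals $\tau,\gamma>0$ such that, for all rationals $M>0$ and $t$,
\[
\omega(Mg+tP)=0\quad\text{if }t\ge\tau M,\qquad
\omega(Mg+tP)\ge\gamma(\tau M-t)\quad\text{if }t<\tau M.
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $M=1$. Let $\varphi(t)=\omega(g+tP)$. The dual of the linear program defining $\omega$ has a feasible polytope that does not depend on $t$. Hence $\varphi$ is the maximum of finitely many affine functions with rational coefficients.

Let $\beta_1=(k-1)/2$ and $\beta_i=1/2$ for $i\ge2$. Then $\beta(S)-P(S)$ is half the number of pairs $\{1,i\}$ that $S$ separates. This is zero for $S\in\{\emptyset,[k]\}$ and at least $1/2$ otherwise. Adding positive multiples of $\beta$ to a cover shows that $\varphi$ is non-increasing. For any $\alpha$ with $\alpha([k])=g([k])$, the vector $\alpha+t\beta$ is core-stable for $g+tP$ once $t$ is large enough.

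Since $\varphi(0)>0$, the zero set of $\varphi$ is $[\tau,\infty)$ for some rational $\tau>0$. Let $-\gamma<0$ be the slope immediately to the left of $\tau$. Convexity gives $\varphi(t)\ge\gamma(\tau-t)$.
\end{proof}

The next lemma makes core existence compare a synergy with a maximum cut. The reduction does not need to know either number.

\begin{lemma}\label{lem:compare}
Let $u$ be a partitioned game of $\Pi$ with two agents, or the zero game. Let $H$ be a multigraph with vertex set $V$ and $m$ edges, and let $K$ be an integer. Put $X=\syn(u)-\mc(H)+K$. One can construct a partitioned game $\nu$ with $k+(k-1)|V|$ agents such that
\[
\omega(\nu)=0\quad\text{if }X\ge0,\qquad\omega(\nu)\ge\gamma|X|\quad\text{if }X<0.
\]
It is a sum of $O(1)$ copies of $u$ and $O(m+|K|+1)$ copies of the two fixed instances. The construction takes polynomial time if $m$ and $K$ are in unary. If $\Pi$ is scalable, $K$ and the multiplicities in $H$ may be in binary.
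\end{lemma}

\begin{proof}
Write $\tau=\tau_1/\tau_2$ with positive integers $\tau_1,\tau_2$. Let $n_1$ be the least positive integer such that $n_0:=\tau_1n_1-\kappa m+\rho K\ge0$, and put $M=\sigma\tau_2n_1$. Start with $M$ copies of the unbalanced instance, in each of which agent $i\in[k]$ owns element $i$. For every $i\in\{2,\dots,k\}$, add the following between $z=1$ and $y=i$:
\begin{itemize}
\item $\sigma\rho$ copies of $u$,
\item $n_0$ links, and
\item one copy of $w_{\sigma H}$ with new internal agents, where $\sigma H$ is $H$ with every edge repeated $\sigma$ times.
\end{itemize}
Apply Lemma~\ref{lem:elim} to each of the $k-1$ adjustable links. By \eqref{eq:syn}, we get $\omega(\nu)=\omega(Mg+tP)$ with
\[
t=\sigma\rho\syn(u)+\sigma n_0+\sigma\bigl(\kappa m-\rho\mc(H)\bigr)
=\sigma\tau_1n_1+\sigma\rho X=\tau M+\sigma\rho X.
\]
The claim follows from Lemma~\ref{lem:threshold} and $\sigma\rho\ge1$. If $\Pi$ is scalable, replace each group of identical copies with identical owners by one scaled copy.
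\end{proof}

\begin{theorem}\label{thm:hard}
Let $\Pi$ be sum-closed, with a link and an unbalanced instance. Then \CE\ is \coNP-hard, even for constant \cmax\ and on sums of copies of these two instances. Under the same restrictions, there is $\varepsilon>0$ such that it is \NP-hard to distinguish games with $\omega(\nu)\ge\varepsilon\hat n$ from games with a non-empty core.
\end{theorem}

\begin{proof}
Let $H$ have $m\ge1$ edges and let $0\le K\le m$. Apply Lemma~\ref{lem:compare} with $u=0$, and then Lemma~\ref{lem:split}. The resulting game has $O(m)$ agents of constant size. Its core is non-empty if and only if $\mc(H)\le K$. If $\mc(H)\ge K+\delta m$, its cost of stability is at least $\gamma\delta m$.
\end{proof}

We now prove the main theorem. One obstacle is that an \NP-hardness reduction only tells us on which side of a threshold each optimum lies, so a sum of optima need not reveal anything. We overcome this by letting the maximum cut recompute the same optima. They then cancel, and only the desired answer remains.

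\begin{theorem}\label{thm:exact}
Let $\Pi$ be an optimization problem (Definition~\ref{def:opt}) with a link and an unbalanced instance. Then \CE\ is complete for $\coNP[\Pi]$.
\end{theorem}

\begin{proof}
\textbf{Membership.} We query $t=\opt(I)=\nu(N)$. It remains to show that infeasibility of the system
\[
\alpha(N)=t,\qquad\alpha(S)\ge\nu(S)\quad(S\subseteq N)
\]
is in \NP\ when $t$ is given. By Helly's theorem, if the system is infeasible, then so is the equation together with at most $\hat n+1$ of the inequalities. Guess these coalitions $S$ and a solution $s_S$ for each. Replace $\nu(S)$ by $\val(I,\bigcup_{i\in S}E_i,s_S)$, and check that the resulting small system is infeasible. Optimal solutions pass this test. No guess passes it if the full system is feasible, because the guessed inequalities are implied by the true ones.

\smallskip\noindent
\textbf{Hardness.} Let $L\in\coNP[\Pi]$, with map $x\mapsto(I_1,\dots,I_d)$ and language $B$. There is a polynomial-time computable $R$ with values in $\{0,1\}$ such that $(x,t_1,\dots,t_d)\notin B$ if and only if $R(x,t_1,\dots,t_d,\pi)=1$ for some string $\pi$ of polynomial length. Fix $x$ and put
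\[
T=\sum_{j=1}^d\opt(I_j),\qquad T_0=\sum_{j=1}^d\ \sum_{e\in E(I_j)}g_{I_j}(\{e\}).
\]
By (O2) we can compute $T_0$.

\smallskip\noindent
\emph{The two-agent game.} Let $I$ be an instance with elements $e_1,\dots,e_n$, and let $A_i=\{e_1,\dots,e_i\}$. For $2\le i\le n$, take $I[A_i]$ and give $A_{i-1}$ to $z$ and $e_i$ to $y$. The synergies of these games add up to
\[
\sum_{i=2}^n\bigl(g_I(A_i)-g_I(A_{i-1})-g_I(\{e_i\})\bigr)=\opt(I)-\sum_{i=1}^ng_I(\{e_i\}).
\]
Doing this twice for each $I_j$ and adding the results gives a game $u$ with $\syn(u)=2T-2T_0$.

\smallskip\noindent
\emph{The multigraph.} For strings $s_1,\dots,s_d,\pi$, let $t_j=\val(I_j,E(I_j),s_j)$ and define
\[
F(s_1,\dots,s_d,\pi)=2\sum_{j=1}^dt_j+R(x,t_1,\dots,t_d,\pi).
\]
If some $s_j$ is not optimal, then $F\le2T-1$, since all values are integers. If all are optimal, then $F=2T+R(x,\opt(I_1),\dots,\opt(I_d),\pi)$. Therefore
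\[
\max F=\begin{cases}2T&\text{if }x\in L,\\2T+1&\text{if }x\notin L.\end{cases}
\]
Shift $F$ by a known bound to make it non-negative, and apply Lemma~\ref{lem:circuit}. This gives a multigraph $H$ and a known integer $C$ with $\mc(H)=C+\max F$. If $\Pi$ is polynomially bounded, then so are the range of $F$, the number of edges of $H$, and the integers $C$ and $T_0$. Otherwise $\Pi$ is scalable and these numbers have polynomially many bits.

\smallskip\noindent
\emph{The comparison.} Apply Lemma~\ref{lem:compare} to $u$, $H$, and $K=2T_0+C$. In both cases of (O3) this takes polynomial time. We have $X=2T-\max F$, which is $0$ if $x\in L$ and $-1$ otherwise. So the core of the constructed game is non-empty if and only if $x\in L$.
\end{proof}

\begin{corollary}\label{cor:levels}
Let $\Pi$ be an optimization problem with a link and an unbalanced instance.
\begin{enumerate}
\item[(i)] If $\opt$ is polynomial-time computable, then \CE\ is \coNP-complete.
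\item[(ii)] If $\Pi$ is polynomially bounded and \NP-hard, then \CE\ is \ThetaP-complete. This holds for constant \cmax\ if $\Pi$ is \NP-hard on instances of bounded sensitivity.
\item[(iii)] If $\Pi$ is scalable and $\opt$ is \FPNP-hard under metric reductions, then \CE\ is \DeltaP-complete.
\item[(iv)] \CE\ is fixed-parameter tractable in $\hat n$ if and only if $\opt$ is polynomial-time computable.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate. For membership in (ii) and (iii), compute $\nu(N)$ by binary search and make one more \NP\ query. This takes logarithmically many queries in (ii) and polynomially many in (iii).

For hardness in (ii), take a language decided with non-adaptive \NP\ queries, and translate each query into a question ``$\opt(I_j)\ge t_j$?''. The optima determine the answer in polynomial time, so $\ThetaP\subseteq\coNP[\Pi]$. The game built in Theorem~\ref{thm:exact} is a sum of restrictions of the $I_j$ and copies of two fixed instances. If the $I_j$ have bounded sensitivity, so does this sum, and Lemma~\ref{lem:split} applies. In (iii), a metric reduction from the characteristic function of a language in \DeltaP\ places that language in $\coNP[\Pi]$.

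For (iv), if $\opt$ is polynomial-time computable, then by (O2) we can write down and solve the linear program with $2^{\hat n}$ constraints. Conversely, the telescoping construction and Lemma~\ref{lem:compare} with empty $H$ reduce ``$\opt(I)\ge t$?'' to \CE\ with the constant number $k$ of agents. Binary search then computes $\opt(I)$.
\end{proof}

\begin{remark}
Chen et al.~\cite{CHS25} obtain \ThetaP-hardness with four agents for vertex cover and dominating set. A constant bound on the number of agents cannot be added to (ii) in general, unless $\NP=\coNP$. Consider sums of restrictions of two kinds of instances: the matching game on a triangle, and, for each formula $\phi$, the game on two elements that is $ef$ if $\phi$ is satisfiable and zero otherwise. This family satisfies the assumptions of (ii). Adding a term $ef$ preserves a non-empty core. So for a fixed number of agents, CE is in \NP: guess satisfying assignments for some of the formulas, treat the others as unsatisfiable, and solve the linear program.
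\end{remark}

\section{Applications}\label{sec:apps}

We first obtain a dichotomy in the style of Schaefer~\cite{Schaefer78}. For a finite set $\Gamma$ of integer-valued games, let $\Pi_\Gamma$ be the family of disjoint sums of games from $\Gamma$, given as lists. Its partitioned games are the sums of games from $\Gamma$ applied to tuples of agents, with repetitions allowed.

\begin{corollary}
For $\Pi=\Pi_\Gamma$, the problem \CE\ is in \PP\ if all games in $\Gamma$ are balanced or none is a link, and is \coNP-complete otherwise. The problem \CV\ is in \PP\ if all games in $\Gamma$ are convex or none is a link, and is \coNP-complete otherwise.
\end{corollary}

\begin{proof}
Being balanced, being convex, and not being a link are all preserved by disjoint sums, so Observation~\ref{obs:easy} applies. Without links we must test whether $\nu$ is additive, or equal to a given additive game. To do so, expand each summand as a multilinear polynomial in the indicators of its owners and add the coefficients. Hardness follows from Theorems~\ref{thm:cv} and~\ref{thm:hard}. The membership arguments in Theorems~\ref{thm:cv} and~\ref{thm:exact} use only (O1), which holds because values are computable in polynomial time.
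\end{proof}

We now define the games in Table~\ref{tab}. Weights are non-negative integers. Matching and flow are profit games, and the others are cost games.
\begin{itemize}
\item In \emph{dominating set}, \emph{coloring}, \emph{matching}, and \emph{spanning tree}, agents own vertices and a coalition optimizes over its induced subgraph. For spanning tree, the graph is complete and an unowned root is always included. \emph{Vertex cover} is as in Example~\ref{ex:vc}.
\item In uncapacitated \emph{facility location}, \emph{Steiner tree}, and \emph{multicut}, agents own customers to be served, terminals to be connected to a root, and terminal pairs to be separated by deleting edges, respectively. In \emph{rooted minimum cut}, they own terminals to be separated from a root. The facilities and networks are available to all.
\item In \emph{maximum flow} and \emph{minimum $s$--$t$ cut}, agents own arcs and a coalition optimizes over its own subnetwork. \emph{Public} arcs belong to every coalition's subnetwork, and admit no positive $s$--$t$ flow by themselves.
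\end{itemize}

\begin{corollary}\label{cor:table}
The entries of Table~\ref{tab} hold, and all hardness results except \DeltaP-hardness hold for constant \cmax.
\end{corollary}

\begin{proof}
All these families are optimization problems. Sums are disjoint unions with the roots, sources, and sinks identified. For coloring we take the join instead. For spanning tree and facility location, connections between different summands get a cost larger than the sum of all given costs. Conditions (O1)--(O3) are immediate.

\smallskip\noindent
\textbf{\NP-hard problems.} For vertex cover see Example~\ref{ex:vc}. For dominating set, an edge is a link. The $4$-cycle is unbalanced, since it costs $2$ and any three of its vertices cost $1$. The sensitivity is bounded on graphs of bounded degree. The standard reductions from \textsc{3SAT} with bounded occurrences to these two problems produce graphs of bounded degree, with a lower bound on the optimum that is attained exactly for satisfiable formulas. So both the threshold and the exact problem are \NP-hard with bounded sensitivity.

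For coloring, two non-adjacent vertices form a link. The $5$-cycle is unbalanced, since it costs $3$ and each of its five non-adjacent pairs costs $1$. The sensitivity is one, and a graph containing a triangle is $3$-colorable if and only if its chromatic number is exactly $3$.

Facility location, Steiner tree, and multicut contain the weighted vertex cover game of any graph $G$, up to a known additive game.
\begin{itemize}
\item For facility location, vertices of $G$ are facilities whose opening costs are their weights, and edges are customers. Incident connections are free and the others are prohibitive.
\item For multicut, take a star with one leaf per vertex of $G$, whose edge has that vertex's weight, and one terminal pair per edge of $G$~\cite{GVY97}.
\item For Steiner tree, join the root to each vertex of $G$ at the cost of its weight. For each edge of $G$, join a new terminal to both endpoints at cost $W$, the largest weight. Charging each tree edge to its endpoint farther from the root shows that a set $A$ of terminals costs $W|A|$ plus the minimum weight of a vertex cover of $A$.
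\end{itemize}
With unit weights the sensitivity is at most two. Theorem~\ref{thm:cv} and Corollary~\ref{cor:levels}(ii) now give all \DP\ and \ThetaP\ entries.

With binary weights, maximum cut is \FPNP-hard under metric reductions by Lemma~\ref{lem:circuit} and~\cite{Krentel88}. For each weighted edge, create two vertices of that weight, one for each way of cutting it, and join inconsistent choices. The maximum weight of an independent set is then the maximum cut. So weighted vertex cover is \FPNP-hard under metric reductions, and Corollary~\ref{cor:levels}(iii) gives the \DeltaP\ entries.

\smallskip\noindent
\textbf{Polynomial-time solvable problems.} For matching, an edge is a link and a triangle is unbalanced.

Flow games are balanced~\cite{KZ82}. A unit arc followed by two parallel unit arcs is a non-convex link. Making the first arc public gives an unbalanced instance.

Spanning tree games are balanced~\cite{Bird76}. Take vertices $1,2,3$, give cost $0$ to the edges joining $1$ and $2$ to the root and to $3$, and give cost $1$ to the other edges. Only the coalition $\{3\}$ has positive cost, so this is a non-convex link.

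The rooted minimum cut cost is submodular, by the submodularity of cuts, so all its instances are convex. The minimum $s$--$t$ cut cost equals the maximum flow value, which is superadditive, so this family has no link.

The remaining entries follow from Observation~\ref{obs:easy}, Theorems~\ref{thm:cv} and~\ref{thm:hard}, and Corollary~\ref{cor:levels}(i).
\end{proof}

By Theorem~\ref{thm:hard}, CE is \coNP-hard for constant \cmax\ on graphs whose components have at most three vertices for matching and vertex cover, and at most four for dominating set. Chen et al.~\cite{CHS25} ask for further parameters that give tractability. Unless $\PP=\NP$, no combination of agent size, degree, treewidth, and treedepth does so for these games.

\section{Conclusion}

For a sum-closed family with a link, one unbalanced instance makes core existence hard, and one non-convex instance makes core verification hard. For optimization problems in the sense of Definition~\ref{def:opt}, the exact complexity in these cases depends only on the function $\opt$. This explains the pattern in the four games studied by Chen et al. Some closure assumption is necessary: weighted voting games can have an empty core, yet CE only requires looking for a veto agent.

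Several questions remain. Our bounds on agent size depend on $\Pi$ and are not optimized. We do not know whether the sensitivity assumption in Corollary~\ref{cor:levels}(ii) can be dropped. Finally, Observation~\ref{obs:easy} reduces the case without links, and verification in the convex case, to computing optima. We have not determined the exact complexity of these cases when the optima are \NP-hard.

\end{document}
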